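# Dyson's Circular Ensembles on the Boundary of a Conformal Loop Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $4<\kappa<8$, loops of the conformal loop ensemble CLE$_\kappa$ touch the boundary in Cantor sets. We show that they nevertheless realise Dyson's circular ensembles. Condition CLE$_\kappa$ in the unit disc so that exactly $2N$ arcs ($N\ge2$) cross the annulus $\epsilon<|z|<r$, and all of them reach the unit circle before returning to radius $\epsilon$. Then every second point of first contact with the unit circle follows the circular ensemble with $\beta=8/\kappa$, up to a relative error $O(r)$. This comes from an exact elliptic formula at finite modulus. The formula holds for $0<\kappa<8$ and any $2N$ curves across an annulus whose conditional laws are dipolar SLE$_\kappa$ with alternating drifts $\pm\nu$, $|\nu|<1$.

## Introduction

Cardy [1] proposed that critical curves running from the centre of a disc to its boundary should end at points with Dyson's law

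$$P_\beta(\theta_1,\dots,\theta_N)=Z_{N,\beta}^{-1}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta .\tag{1}$$

In the corrected form of his proposal the end points have $\beta=2/\kappa$, while $\beta=8/\kappa$ governs the Dyson process that drives the Loewner equation. This process has since been constructed rigorously [2,3]. For loop-erased walks and spanning tree branches the end points have $\beta=1$ [4–6], and it is remarked in [6] that this equals $8/\kappa$ for the Peano curve, $\kappa=8$.

The setting of [1] requires $\kappa\le4$ and forbids other open curves at the outer boundary. It therefore excludes Fortuin–Kasteleyn clusters with free boundary conditions, whose continuum model is CLE$_\kappa$ with $4<\kappa<8$ [7]. Such a cluster has no single end point. Is there still a circular ensemble on the boundary?

Take a nested CLE$_\kappa$ in the unit disc. A *crossing* of an annulus is a minimal arc of a loop joining its two boundary circles. For $\epsilon<r<1$, let $E(\epsilon,r)$ be the event that each of the annuli $\epsilon<|z|<r$ and $\epsilon<|z|<1$ has exactly $2N$ crossings. One may take $r=2\epsilon$, for example. Throughout, $N\ge2$.

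**Theorem 1.** *Let $4<\kappa<8$ and condition on $E(\epsilon,r)$. The crossings end at $2N$ distinct points of the unit circle. Keep every second one, choosing between the two possibilities by a fair coin. These $N$ points, in random order, have density*

$$P_{8/\kappa}(\theta_1,\dots,\theta_N)\,(1+O(r))$$

*as $r\to0$, uniformly in the angles and in $\epsilon<r$.*

In cluster language, these are the clockwise-most (or anticlockwise-most) boundary points of the $N$ crossing clusters. Every $\beta\in(1,2)$ occurs. The FK-Ising value $\kappa=16/3$ gives $\beta=3/2$.

Theorem 1 follows from an exact formula, Theorem 2, which also gives $\beta=2$ for zero lines of the Gaussian free field. All our statements concern continuum models.

The idea is to reverse every second curve. All $2N$ curves then become lines of one multivalued free field, whose boundary values have a step at each of the $N$ chosen points. The Dirichlet energy of these steps produces (1).

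The resulting density is a Coulomb gas integrand of the kind used to build SLE partition functions [9,10]. What we prove is that its screening variables are actual points of the curves. Crossing probabilities in an annulus at $\kappa=4$ are studied in [11]. We use Dubédat's view of SLE partition functions as free field partition functions [12], multivalued fields in an annulus as in [13], and characterisation by resampling as in [14, II], [15] and [16].

## Multiple dipolar SLEs

Fix $0<\kappa<8$ and $|\nu|<1$. In the strip $\mathbb S=\{0<\operatorname{Im}z<\pi\}$ consider

$$\dot g_t(z)=\coth\big((g_t(z)-W_t)/2\big).$$

Dipolar SLE with drift $\nu$ has $W_t=\sqrt\kappa B_t+\nu t$ (see [8] for $\nu=0$). Call its law $\mathsf D(\nu)$. Let $f$ be the probability density

$$f(v)\propto e^{2\nu v/\kappa}\cosh(v/2)^{-4/\kappa},\tag{2}$$

and put $V_t=\operatorname{Re}g_t(v+i\pi)-W_t$. By Itô's formula $g_t'(v+i\pi)f(V_t)$ is a martingale, and its integral over $v$ is $1$. Weighting by it changes the drift of $W$ to $-\nu+2\tanh(V_t/2)$. Calling the weighted law $\mathsf D(\nu|v)$, we have

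$$\mathsf D(\nu)=\int f(v)\,\mathsf D(\nu|v)\,dv.\tag{3}$$

Under $\mathsf D(\nu|v)$ the curve ends at $v+i\pi$, by Lemma 1 below.

We represent an annulus as $\mathbb A=\{0<\operatorname{Im}z<p\}/2\pi\mathbb Z$, with the inner circle at the bottom, and set $q=e^{-p}$. Fix real points $y_1<\dots<y_{2N}<y_1+2\pi$, extended by $y_{k+2N}=y_k+2\pi$.

A *$(\kappa,\nu)$-ensemble* is a random family of curves $\eta_1,\dots,\eta_{2N}$, indexed cyclically, where $\eta_k$ starts at $y_k$ and stops on first reaching the top. We require the following for every $k$.

* **(a)** Almost surely $\eta_{k-1}$ and $\eta_{k+1}$ miss each other and miss $y_k$. The component $\Omega_k$ of their complement that lies between them and reaches the top has $y_k$ on its boundary.
* **(b)** Map $\Omega_k$ onto $\mathbb S$, sending $y_k$ to $0$ and the top arc to the top line. Given the other curves, the image of $\eta_k$ has law $\mathsf D(\nu)$ for odd $k$ and $\mathsf D(-\nu)$ for even $k$.

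Neighbouring curves may touch when $\kappa>4$. Let $u_j+ip$ be the end point of the lift of $\eta_{2j-1}$ started at $y_{2j-1}$. Define

$$S(x)=|2\sin\tfrac x2|\prod_{n\ge1}|1-q^{2n}e^{ix}|^2,\qquad C(x)=\prod_{n\ge1}|1-q^{2n-1}e^{ix}|^2,$$

$$D=\sum_{k=1}^{2N}y_k-2\sum_{j=1}^Nu_j+(\nu-1)\pi .$$

**Theorem 2.** *For given $p$ and $y$ there is at most one law of a $(\kappa,\nu)$-ensemble. Under it, the density of $u$ on $\{u_1<\dots<u_N<u_1+2\pi\}$ is proportional to*

$$M(u)=e^{-D^2/(2\kappa p)}\prod_{i<j}S(u_i-u_j)^{8/\kappa}\prod_{j,k}C(u_j-y_k)^{-4/\kappa}.\tag{4}$$

*For $\kappa\le4$ the ensemble always exists.*

For $\kappa>4$ we do not claim existence for all parameters. The cases we need will be supplied by CLE.

To forget lifts and labels, sum (4) over the shifts $(u_1,\dots,u_N)\mapsto(u_2,\dots,u_N,u_1+2\pi)$. Each shift lowers $D$ by $4\pi$. Poisson summation replaces the Gaussian by a multiple of

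$$\Theta(D)=1+2\sum_{n\ge1}q^{\kappa n^2/8}\cos(nD/2).\tag{5}$$

Hence, as $q\to0$, the end points have density $P_{8/\kappa}\,(1+O(q^{\kappa/8}))$, uniformly in $y$.

## A free field with boundary steps

We normalise the free field by the inner product $\langle f,g\rangle=\frac{\pi}{2\kappa}\int\nabla f\cdot\nabla g$. It pulls back under conformal maps by

$$h\mapsto h\circ\varphi-\frac{4-\kappa}{2\pi}\arg\varphi'.\tag{6}$$

This is the field of imaginary geometry divided by $\pi/\sqrt\kappa$, with its sign reversed for $\kappa>4$. We use three standard facts ([12], [14, I], [18], and [17] for $\kappa=4$).

* **(F1)** Suppose the boundary values in the half-plane are piecewise constant and step from $\ell-1$ to $\ell+1$ at $0$. The field determines a curve from $0$, the *line of level $\ell$*. It is an SLE$_\kappa(\rho)$. An interval with value $\ell+t$ has cumulative weight $t-1$ if it lies to the right, and $-t-1$ if it lies to the left. If all these weights exceed $-2$, the curve is continuous and tends to its target. It never hits or swallows a force point beyond which they all exceed $\kappa/2-2$.
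* **(F2)** A line stopped on leaving a relatively open set is a function of the field in that set. Free fields with the same boundary values near the closure of the set have equivalent laws there, and the function is the same for all of them.
* **(F3)** Given stopped lines, the field in their complement is a free field. In a uniformising coordinate, its values on the left and right of a line of level $\ell$ are $\ell-1$ and $\ell+1$.

In $\mathbb S$, by (6), a top interval with value $\ell+t$ has cumulative weight $(\kappa-6)/2+t$ counted from the right, and $(\kappa-6)/2-t$ counted from the left. By the coordinate change rule [19], bottom values $\ell\mp1$ and a constant top value $\ell+\nu$ therefore give $\mathsf D(-\nu)$.

For example, take $\kappa=4$ and a field in $\mathbb A$ with values $(-1)^k$ on $(y_k,y_{k+1})$ and $\nu$ on the top. Condition its $2N$ zero lines to reach the top without meeting. By (F3) they form a $(4,\nu)$-ensemble. Theorem 2 then shows that their alternate end points converge to the circular unitary ensemble as $q\to0$.

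**Lemma 1.** *Take a field in $\mathbb S$ whose values, read from left to right, increase by finitely many steps of $2$ on the bottom and of $4$ on the top. Suppose they step from $\ell-1$ to $\ell+1$ at $W_0$, and from $\ell+\nu-2$ to $\ell+\nu+2$ at $U_0+i\pi$.*

*Then the line of level $\ell$ is a continuous curve from $W_0$ to $U_0+i\pi$. It otherwise meets the boundary only in the two open bottom intervals next to $W_0$. If there are no other steps and $W_0=0$, its law is $\mathsf D(\nu|U_0)$.*

*If all steps have real part in $[a,b]$, the line leaves $a-L<\operatorname{Re}z<b+L$ with probability at most $Ke^{-\lambda L}$. Here $K,\lambda>0$ depend only on $\kappa$, $\nu$ and the number of steps.*

*Proof.* Take $U_0+i\pi$ as the target. The cumulative weights are $0$ next to $W_0$, at least $2$ on the rest of the bottom, and at least $\kappa/2-1-|\nu|$ on the top. The last two bounds exceed $\kappa/2-2$, so (F1) gives the claims about the curve.

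Write $Y$ for the images of the other bottom steps. Write $U$ and $U'$ for the real parts of the images of the target and of the other top steps. The drift of $W$ is

$$\begin{aligned}&-\nu+2\tanh\tfrac{U-W}2+\sum_{Y<W}\big(\coth\tfrac{W-Y}2-1\big)-\sum_{Y>W}\big(\coth\tfrac{Y-W}2-1\big)\\&\qquad+2\sum_{U'<U}\big(1+\tanh\tfrac{U'-W}2\big)-2\sum_{U'>U}\big(1-\tanh\tfrac{U'-W}2\big).\end{aligned}\tag{7}$$

With no other steps this is the drift of $\mathsf D(\nu|U_0)$.

By reflection it suffices to bound excursions to the left, and we may take $a=0$ and $L$ large. Let $\Lambda_t=\operatorname{Re}g_t(-L+i\pi)$. For $x<0$ we have $\operatorname{Re}\coth\frac{x+iy}2\le\tanh\frac x2$. So, as long as $\Lambda<W$, every $z$ with $\operatorname{Re}z\le-L$ satisfies $\operatorname{Re}g_t(z)\le\Lambda_t$ and is not reached.

Let $\mu$ be the minimum of $U$ and the points $Y>W$. Put $X=\mu-W$ and $G=\mu-\Lambda$. While $\Lambda<W$:

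* $G\ge L$ is nondecreasing, and $\dot G\ge\tanh\frac12$ when $X\ge1$;
* by (7), the drift of $X$ is bounded above when $X\ge1$;
* this drift is at most $-(1-|\nu|)/2$ when $X\ge x_0$, for a suitable constant $x_0>1$.

Set $\lambda=(1-|\nu|)/\kappa$. Choose a smooth nondecreasing $\psi$ with $\psi(x)=0$ for $x\le1$ and $\psi(x)=e^{\lambda x}$ for $x\ge x_0$. The drift of $\psi(X)$ is then at most $K_1\dot G$ for a constant $K_1$. Hence $e^{-\lambda G}(\psi(X)+K_1/\lambda)$ is a supermartingale until $\Lambda=W$. It starts below $Ke^{-\lambda L}$. If $\Lambda=W$, then $X=G$ and its value is at least $1$. ∎

Now let $H_u$ be the harmonic function on the lifted annulus, increasing by $4N$ per period, with boundary values

$$2k\ \text{ on }(y_k,y_{k+1}),\qquad 4j-1+\nu\ \text{ on }(u_j,u_{j+1})+ip,$$

where $u_{j+N}=u_j+2\pi$. The mean of the top values minus the bottom values is $D/\pi$. Expanding the steps in Fourier series gives the outward normal derivative

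$$\partial_nH_u(x+ip)=\frac D{\pi p}+\frac4\pi\sum_j(\log S)'(x-u_j)-\frac2\pi\sum_k(\log C)'(x-y_k).$$

Here we used $(\log S)'(x)=\sum_n\coth(np)\sin nx$ and $(\log C)'(x)=\sum_n\sin nx/\sinh(np)$. For a harmonic function $m$ with a step of $4$ at $u_j+ip$, write

$$[m]_j=\lim_{x\to u_j}\Big(\partial_nm(x+ip)-\frac4{\pi(x-u_j)}\Big).$$

Comparison with (4) shows that

$$\partial_{u_j}\log M=\frac{2\pi}\kappa[H_u]_j.\tag{8}$$

Let $\mathsf Q_u$ be the law of $h=H_u+{}$(a Dirichlet free field on $\mathbb A$). Let $\eta_k$ be its line of level $2k-1$ from $y_k$.

Below any height less than $p$, this field is equivalent to the field on the half-infinite cylinder with the same bottom values. The lines of that field are radial SLE$_\kappa(2,\dots,2)$, by the radial form of the coupling ([13], [14, IV]). For $\kappa<8$ they are continuous and swallow no force point. Thus $\eta_k$ is defined until it approaches the top.

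**Lemma 2.** *Under $\mathsf Q_u$, almost surely, the odd lines are disjoint continuous curves, $\eta_{2j-1}$ ends at $u_j+ip$, and it meets the bottom only in $(y_{2j-2},y_{2j})$.*

*Proof.* Call this event $\mathcal G$. Suppose that one odd line has the stated end point and bottom contacts, and misses its translates. Map the region between it and its translate onto $\mathbb S$. By (F3), Lemma 1 applies to the next odd line, and then successively to the others. So $\mathcal G$ follows almost surely.

Run $\eta_1$ until it reaches height $p-1/n$, and map the remaining annulus to standard form. By (F3) the field is again of the same kind, with parameters $p_n,Y_k,U_j,D_n$. Moreover $p_n\to0$.

We claim that $D_n\to0$. The flux of the conditional mean of $h$ across the annulus is $2D_n/p_n$. The term $\arg\varphi'$ in (6) contributes nothing, since its conjugate is periodic. The conditional mean is a continuous martingale whose bracket is proportional to the decrease of the Green function. Taking the flux in both variables shows, as in [20], that the flux is a continuous local martingale with bracket proportional to $1/p_n-1/p$. The claim follows from the law of large numbers for Brownian motion.

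Put $d_j=Y_{2j-1}-U_j$. Then $|d_i-d_j|<2\pi$, and

$$2\sum_jd_j=D_n-\nu\pi+\pi-\sum_j(Y_{2j}-Y_{2j-1}).$$

The last sum lies in $(0,2\pi)$, so $|\sum_jd_j|<N\pi$ for large $n$. If the $d_j$ all have the same sign, some $|d_j|$ is less than $\pi$. If two have opposite signs, the same is true.

Rescale the annulus to height $\pi$ and circumference $T=2\pi^2/p_n$. The interval between this $Y_{2j-1}$ and $U_j$ is shorter than $T/2$. Outside it there is an arc of length $T/(6N)$ with no step on either boundary.

Cut the annulus at the middle of that arc. Compare its field with the field on $\mathbb S$ obtained by extending the boundary values as constants. Each is a common free field on the cut rectangle plus an independent harmonic function that decays exponentially away from the cut. So, after the middle third of the arc is removed, their total variation distance tends to $0$ as $T\to\infty$.

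By (F2) and Lemma 1 with $L=T/(18N)$, the line from $Y_{2j-1}$ reaches its target within this window with probability tending to $1$. By the first paragraph, all odd lines of the mapped field then have the stated properties.

The explored part of $\eta_1$ is mapped into $(Y_0,Y_2)$, which the other odd lines avoid. These lines therefore pull back to lines of $h$. Thus the conditional probability of $\mathcal G$ tends to $1$ almost surely, and $\mathsf Q_u(\mathcal G)=1$. ∎

Let $\mathsf Q$ be the probability measure proportional to $\int M(u)\,\mathsf Q_u\,du$. Let $\mathcal X$ be the set of families of pairwise disjoint curves from the points $y_k$, stopped at the top. Define a Markov chain on $\mathcal X$ by replacing $\eta_1,\dots,\eta_{2N}$ in turn, each by a curve with the law in (b) conditioned to miss its neighbours.

**Lemma 3.** *The measure $\mathsf Q(\,\cdot\,|\mathcal X)$ is invariant for this chain.*

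*Proof.* Given the odd lines, the regions between them carry independent fields. In strip coordinates the field in $\Omega_{2j}$ has bottom values $\ell\mp1$ and top value $\ell+\nu$, where $\ell=4j-1$. Until they touch a neighbour, the even lines are therefore independent with law $\mathsf D(-\nu)$. This gives $\mathsf Q(\mathcal X)>0$ and invariance under the even replacements.

Let $k=2j-1$. Condition on the family $A$ of the other lines, on the event that they are disjoint and reach the top. This fixes $u_i$ for $i\ne j$. We compute the conditional density of $u_j$ on the top arc of $\Omega_k$.

Take a compact interval $J$ of the top and a neighbourhood $B$ of it, and restrict to the event that $A$ misses $\overline B$. Moving $u_j$ to $u_j+\delta$ within $J$ adds to $H_u$ a harmonic function $w$. For $\delta>0$ its boundary values are $-4$ between the two positions and $0$ elsewhere.

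Let $\tilde w$ be $w$ times a fixed smooth cutoff that equals $1$ outside $B$ and $0$ near $J$. By the Cameron–Martin formula and (F2), the likelihood of $A$ is multiplied by

$$\mathbf E\big[\exp\big(\langle h-H_u,\tilde w\rangle-\tfrac12\langle\tilde w,\tilde w\rangle\big)\,\big|\,A\big].$$

Let $m$ be the conditional mean of $h$. Then $m-H_u$ is harmonic in $B$ and vanishes on its top side. The conditional law is Gaussian and $\tilde w=O(\delta)$. By Green's formula, the logarithm of the multiplier is

$$-\frac\pi{2\kappa}\int(m-H_u)\Delta\tilde w+O(\delta^2)=\frac{2\pi}\kappa\int_{u_j}^{u_j+\delta}\partial_n(m-H_u)\,dx+O(\delta^2).$$

Adding (8), we find that the conditional density of $u_j$ has logarithmic derivative $\frac{2\pi}\kappa[m]_j$.

Let $\varphi:\Omega_k\to\mathbb S$ be the map in (b), and let $v=\operatorname{Re}\varphi(u_j+ip)$. In $\mathbb S$ the mean has bottom values $\ell\mp1$ and top values $\ell+\nu\mp2$, where $\ell=4j-3$. Its normal derivative at $x+i\pi$ is

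$$\frac1\pi\Big(\nu-\tanh\frac x2+2\coth\frac{x-v}2\Big).$$

On pulling back, the pole contributes $\frac2\pi\varphi''/\varphi'$ to $[m]_j$. The last term of (6) contributes $-\frac{4-\kappa}{2\pi}\varphi''/\varphi'$. Hence

$$\frac{2\pi}\kappa[m]_j=\frac2\kappa\Big(\nu-\tanh\frac v2\Big)\varphi'+\frac{\varphi''}{\varphi'}=\partial_{u_j}\log\big(f(v)\varphi'\big).\tag{9}$$

So the conditional density of $v$ is proportional to $f$. Given $v$, Lemma 1 shows that $\eta_k$ has law $\mathsf D(\nu|v)$ until it touches a neighbour. Equation (3) now gives invariance under the odd replacements. ∎

**Lemma 4.** *The chain has at most one invariant probability measure.*

*Proof.* A *tube* for $y_k$ is a thin neighbourhood of a smooth simple arc from $y_k$ to the top. Suppose its closure misses $\eta_{k\pm1}$. Then the law in (b), restricted to curves inside the tube, is nonzero, because SLE$_\kappa(\rho)$ follows a prescribed arc to a boundary interval it can hit with positive probability [18]. By (F2), its null sets do not depend on $\eta_{k\pm1}$.

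Starting from any state, choose disjoint smooth arcs in small neighbourhoods of its curves. Deform them through disjoint arcs into vertical segments, keeping the lower ends fixed and letting the upper ends slide. Divide the deformation into finitely many small steps. Take tubes so thin that tubes with different labels, at equal or consecutive steps, have disjoint closures.

With positive probability the chain follows these tubes. After one more sweep, its law has a nonzero part equivalent to a fixed product measure on curves in fixed vertical tubes. The chain is therefore irreducible with respect to that measure. An irreducible chain has at most one invariant probability [21, Ch. 10]. ∎

*Proof of Theorem 2.* Let $\mathsf P$ be the law of an ensemble. By (b), the even curves are conditionally independent given the odd ones. Let $a(\eta_{\rm odd})>0$ be the conditional probability that they all miss their neighbours. By the first paragraph of the proof of Lemma 3, the same function serves for $\mathsf Q$.

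The measure $\mathsf P(\,\cdot\,|\mathcal X)$ is invariant for the chain, so it equals $\mathsf Q(\,\cdot\,|\mathcal X)$. Taking marginals gives

$$a(\eta_{\rm odd})\,\mathsf P(d\eta_{\rm odd})=\text{const}\cdot a(\eta_{\rm odd})\,\mathsf Q(d\eta_{\rm odd}).$$

After division by $a$, the odd curves have the same law under $\mathsf P$ and $\mathsf Q$. This determines $\mathsf P$, and Lemma 2 gives (4). For $\kappa\le4$, dipolar SLE misses the bottom of the strip after time $0$, so $a=1$ and $\mathsf Q$ is itself an ensemble. ∎

## Loop ensembles

Let $4<\kappa<8$. We use the reversibility of chordal SLE$_\kappa$ [14, III] and the following Markov property of CLE$_\kappa$ ([22]; see also [23]).

**(M)** Let $P$ be a compact connected subset of the closed disc that meets the unit circle, and let $O$ be a neighbourhood of it. A *piece* is a maximal arc of a loop, possibly a whole loop, that stays in $\overline O$ and meets $P$. What remains of the loops meeting $P$ is a finite set of arcs, the *chords*. Given the pieces and all chords but one, that chord is a chordal SLE$_\kappa$ in its component of the complement.

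One consequence is that no arc passes through a point where it is pinched between two other arcs, or between an arc and the unit circle. To see this, let $P$ be the complement of a small rational disc. The two ends of a pinched chord would border different components, contrary to (M).

*Proof of Theorem 1.* Define pieces and chords using $P_0=\{|z|\le\epsilon\}$ and $O_0=\{|z|<r\}$. The event $E(\epsilon,r)$ says that there are $N$ chords and that each touches the unit circle.

Let $I$ be the filled union of $P_0$ and the pieces. It lies in $\{|z|\le r\}$, and its complement in the disc is an annulus with $q\le r$. The $2N$ ends of the chords are marked points $y_k$ on its inner boundary. Let $\eta_k$ be the part of the chord from $y_k$ to its first point on the unit circle. All boundaries involved are locally connected, so we may transport these curves to $\mathbb A$.

Since there is no pinching, the end points of the $\eta_k$ are distinct, and the crossings numbered $k-1$ and $k+1$ are disjoint. A chord cannot pass any of the curves $\eta_k$, so it joins two neighbours. Label the points so that the chords join $2j-1$ to $2j$.

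We claim that, given the pieces and this pairing, the curves form a $(\kappa,\nu)$-ensemble with

$$\nu=(6-\kappa)/2.\tag{10}$$

Property (M) does not apply directly, because $P_0$ misses the unit circle. Fix $k$ and let $k'$ be its partner. The disjoint crossings $k-1$ and $k+1$ bound two corridors in $\epsilon<|z|<1$. The one not containing crossing $k$ contains a path $\gamma$ joining the two circles, which we can take from a fixed countable family.

Fix such a path. Apply (M) with $P=P_0\cup\gamma$, and with $O$ the union of $O_0$ and a thin neighbourhood of $\gamma$. On the event that this neighbourhood stays away from the two crossings, the chord from $y_{k'}$ to $y_k$ is still a chord.

Explore that chord from $y_{k'}$ until it hits the unit circle, revealing $\eta_{k'}$. The data now known decide both $E(\epsilon,r)$ and the event that $\gamma$ is placed as required. Neither the other chords nor the additional loops meeting $\gamma$ enter $\Omega_k$. The rest of the chord is therefore an SLE$_\kappa$ in $\Omega_k$ from the end of $\eta_{k'}$ to $y_k$.

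This conditional law does not involve $\gamma$, and countably many choices cover $E(\epsilon,r)$. By reversibility, $\eta_k$ is an SLE$_\kappa$ in $\Omega_k$ aimed at the end of $\eta_{k'}$ and stopped on the top arc. In $\mathbb S$ its target is $+\infty$ for odd $k$ and $-\infty$ for even $k$. By [19] these curves have laws $\mathsf D(\pm\nu)$ with $\nu$ as in (10). This proves (b). The remaining part of (a) holds because SLE almost surely misses a given boundary point other than its ends.

It remains to undo the uniformising map $\Phi$ from the complement of $I$ onto $q<|z|<1$. By reflection, $\Phi$ is univalent and nonzero on $r<|z|<1/r$. Koebe's theorem bounds $z\Phi'/\Phi$ by an absolute constant on $2r\le|z|\le1/(2r)$. Its constant Laurent coefficient is $1$, so it equals $1+O(r)$ on the unit circle. Thus $\Phi$ changes lengths and distances on that circle by factors $1+O(r)$.

By (4) and (5), the conditional density of the odd end points is proportional to

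$$P_{8/\kappa}(\theta)\;\Theta\Big(c+2\sum_j\theta_j\Big)\,(1+O(r)),$$

where $c$ depends on the conditioning. The factor $\Theta$ is positive and averages to $1$ under a common rotation of the angles. The normalising constant is therefore $1+O(r)$.

The same holds for the even end points, after shifting the labels and replacing $\nu$ by $-\nu$. Finally, the law in Theorem 1 is rotation invariant, so averaging over rotations removes $\Theta$. ∎

## Relation to conformal field theory

The formula also gives the mean size of the crossing clusters along the boundary. Translating all the $u_j$ together in $\int M\,du$ shows that $\mathbf E[D]=O(pq)$ as $q\to0$. Apply this to both alternating sets and subtract. If $v_j+ip$ is the end of $\eta_{2j}$, then

$$\mathbf E\sum_j(v_j-u_j)=(1-\nu)\pi+O(pq).$$

For CLE, by (10), the arcs between paired end points cover a mean fraction of the circle tending to $\kappa/4-1$ as $r\to0$, whatever $N\ge2$ is. At $\kappa=6$ this is $\frac12$, as colour symmetry in percolation requires.

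The remaining remarks are consistency checks and are not used in the proofs. In the Coulomb gas, a boundary charge $\rho$ has dimension $\rho(\rho+4-\kappa)/4\kappa$, and two charges interact with exponent $\rho\rho'/2\kappa$. The one-leg operator of [1] has $\rho=2$, which gives $\beta=2/\kappa$. Our steps have $\rho=-4$. This is the screening charge, with dimension $1$ as a density of points must have, and it gives $\beta=8/\kappa$.

The total charge $-4N$ corresponds to the bulk dimension $(16N^2-(\kappa-4)^2)/8\kappa$, which is the $2N$-leg exponent. When $n$ of the points merge, (1) predicts the boundary dimension

$$n+\frac{4n(n-1)}\kappa=\frac{n(4n+\kappa-4)}\kappa,$$

which is one of the SLE boundary arm exponents of Wu and Zhan [24].
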